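# Safety under State Estimation on SE(2) and SE(3): A Riccati Filter That Predicts Rare Events in Closed Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety filters for rigid bodies act on an approximate pose posterior, and safety bounds derived for the exact posterior do not cover this approximation. We show that, on $\mathrm{SE}(2)$ and $\mathrm{SE}(3)$ with isotropic noise, a Riccati recursion on one $4\times4$ or $8\times8$ matrix can replace the exact Bayes filter in closed loop, even for rare events. Let the rotation and translation noise levels per step be $\sigma$ and $s>0$, and let the position be measured at every step with noise level $r$. Let the prior belong to the filter's family, which allows a completely unknown attitude. Suppose that $L\ge1$ and that $\Theta=(1+r^2/s^2)\sigma^2TL^3$ is below an absolute constant. Then, under every output-feedback policy and for $T$ steps, the filter predicts the probability of every event concerning the measurements and the current pose with relative error $O(\sqrt\Theta)$ and additive error $O(T^3e^{-L})$. No observability condition, speed limit, or bound on the attitude error is needed. We deduce a safety certificate for the true pose and a separation principle with the same relative error. With periodic restarts, a weaker certificate holds over arbitrary horizons.

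## I. Introduction

### A. Background and Motivation

A safety filter sees an estimate but is judged on the true state. For linear Gaussian systems this causes no difficulty. The Kalman filter gives the exact conditional law under any feedback, so the collision probability that the controller computes is the real one.

Lin and Egerstedt [1] ask how to obtain such a guarantee when the state is a pose. They bound the finite-time exit probability using exact conditional moments and sub-Gaussian variance proxies, which they evaluate for linear systems. On $\mathrm{SE}(2)$ and $\mathrm{SE}(3)$, they substitute Taylor expansions and the moments of an invariant extended Kalman filter (IEKF), and assess the resulting controller by simulation. Their bound does not cover this substitution.

Closing the gap raises three difficulties. First, collisions are rare, so a small additive error in probability is not enough. Second, the control determines what can be learned. A position sensor reveals the heading only while the robot moves, and a safety filter may stop the robot, so observability cannot be taken for granted. Third, once the attitude is uncertain, small noise no longer justifies linearization.

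For example, consider a planar robot with uniformly distributed heading $\theta$. Let its initial position uncertainty and all its noise levels equal $\epsilon$. Initialize the IEKF of [1] with heading zero and a fixed positive heading variance, move one unit forward, and measure the position. As $\epsilon\to0$, the estimated heading tends to $\sin\theta$ while its reported variance tends to zero. The filter is confidently wrong with probability tending to one.

This leads to the question studied here: is there a finite-dimensional pose filter whose small probabilities can be trusted, whatever the controller does with them?

### B. Related Work

*1) Safety under State Estimation:* Martingale bounds for stochastic control barrier functions (CBFs) are developed in [2] for a known state. Measurement-robust and backup CBFs assume a bound on the estimation error [3], [4]. Other approaches use a Kalman filter [5], belief-space control [6], or conformal error bounds [7]. Our concern is the step on which such designs depend, namely the validity of the estimator's probabilities on a Lie group.

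*2) Approximate Filtering:* The IEKF is a locally stable observer under observability conditions [8], and the small-noise efficiency of extended Kalman filters is studied in [9]. Time-uniform error bounds are available for finite-state filters [10] and nearly affine models [11]. Global filters based on matrix Fisher and related distributions appear in [12]–[15], with almost global stability of a deterministic attitude observer proved in [14].

Our representation builds on known ideas. Vector and point measurements become linear in quaternion and dual quaternion coordinates [16], [17], and exponentials of quadratic forms in these coordinates are used on $\mathrm{SE}(2)$ in [18]. Our accounting of relative and additive errors follows the composition arguments of differential privacy [19]. To our knowledge, no earlier result gives relative-error bounds for a finite-dimensional pose filter under arbitrary feedback, with rotation noise and without observability.

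### C. Contributions

The dynamics and position sensor are those of [1, Sec. V], with isotropic covariances. The prior is assumed to belong to the filter's family.

- We construct a Riccati filter and compare its predictions with the true closed-loop law in both directions (Theorem IV.1). The error depends on a quantity that measures position uncertainty and is computed online. With a position measurement at every step, the filter is accurate for a number of steps of order $\sigma^{-2}/(1+r^2/s^2)$, up to logarithmic factors (Corollary IV.1).
- On this horizon, a controller that spends a risk budget $\delta$ according to the filter incurs a true risk of at most about $\delta$ while its constraint is feasible (Theorem V.1). Optimal output feedback reduces, up to a small relative error, to a fully observed problem on the filter's matrix (Theorem V.2).
- With a position measurement at every step, two staggered copies of the filter give a certificate over any horizon, at the cost of a polynomial factor in the risk (Theorem V.3).

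Isotropy and $s>0$ are used in the proofs. Sensor biases are not modeled, and the absolute constants are not evaluated.

### D. Organization

Section II collects the tools. Section III defines the system and the filter. Section IV proves the accuracy theorem, Section V applies it to safety-critical control, and Section VI concludes the paper.

## II. Preliminaries

### A. Probability

Throughout, $C$ and $c$ are positive absolute constants whose values may change, and $O(\cdot)$ hides only such constants. We fix $L\ge1$ and write $\eta=e^{-L}$. A *test function* is a measurable function with values in $[0,1]$.

We repeatedly use the following fact. A centered Gaussian vector of dimension at most eight, with covariance at most $a^2I$, has squared norm at most $Ca^2L$ except with probability $\eta$.

**Lemma II.1 (Gaussian shifts).** *Suppose two laws of a finite random sequence differ only in that certain terms are drawn from $\mathcal N(\mu_j,a_j^2I)$ under one law and from $\mathcal N(\mu_j+m_j,a_j^2I)$ under the other. Suppose that $\mu_j,m_j,a_j$ are determined by the preceding terms, and that $\sum_j|m_j|^2/a_j^2\le v$ always. Then, for every test function $\varphi$,*
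$$\mathbb E\varphi\le e^{v/2+\sqrt{2vL}}\,\mathbb E'\varphi+\eta,$$
*where $\mathbb E$ and $\mathbb E'$ are the two expectations in either order.*

*Proof.* Under $\mathbb P$, the quantity $\log(d\mathbb P/d\mathbb P')$ is a martingale plus a term bounded by $v/2$. The martingale has conditionally Gaussian increments with total conditional variance at most $v$. By the Chernoff bound, it exceeds $\sqrt{2vL}$ with probability at most $\eta$. ∎

### B. Lie Group

Identify $\mathbb R^3$ with the imaginary quaternions, so that a unit quaternion $q$ represents the rotation $R(q)a=qa\bar q$. Set

- $\mathbb A=\mathbb B=\mathbb H$ and $d=4$ for $\mathrm{SE}(3)$;
- $\mathbb A=\operatorname{span}(1,\mathbf k)$, $\mathbb B=\operatorname{span}(\mathbf i,\mathbf j)$ and $d=2$ for $\mathrm{SE}(2)$.

Let $S$ be the unit sphere of $\mathbb A$. Multiplication by an element of $S$, on either side, is an isometry of both $\mathbb A$ and $\mathbb B$. We represent a pose $g=(R(q),p)$ by
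$$X=(q,y)\in S\times\mathbb B,\qquad y=pq .$$
In the spatial case $p$ has an extra real component, which is explained in Section III-A. Densities are taken with respect to the product of the uniform and Lebesgue measures.

For $U=(R(u),a)$, the map $g\mapsto gU$ is linear and measure preserving in these coordinates:
$$A_U(q,y)=\big(qu,\,(y+qa)u\big).\tag{1}$$
Also, $|p-z|=|y-zq|$ for every $z\in\mathbb B$.

For a twist $\varepsilon=(\omega,w)$, the element $\mathrm{Exp}(\varepsilon^\wedge)$ has rotation $R(e^{\omega/2})$ and translation $J(\omega)w$. Each singular value of $J(\omega)$ equals $1$ or $|\sin(|\omega|/2)|/(|\omega|/2)$.

### C. Bingham–Gaussian Densities

Let $M$ be a symmetric matrix on $\mathbb A\times\mathbb B$ whose $y$-block satisfies $M_{yy}\succ0$. Define
$$V(X)=\tfrac12X^\top MX,\qquad Z(M)=\int_{S\times\mathbb B}e^{-V},\qquad b_M=e^{-V}/Z(M).$$
Write $M_*=M_{qq}-M_{qy}M_{yy}^{-1}M_{yq}$. Under $b_M$, the attitude has the Bingham density proportional to $e^{-q^\top M_*q/2}$. Given $q$, the vector $y$ is Gaussian with covariance $M_{yy}^{-1}$.

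**Definition II.1.** $M$ is *normalized* if $M\succeq0$, $M_{yy}\succ0$, and $M$ is singular. To *normalize* $M$ is to subtract $\lambda_{\min}(M_*)I$ from $M_{qq}$. This does not change $b_M$.

**Lemma II.2 (Tails).** *If $M$ is normalized, then $\int e^{V/2}b_M\le C$. In particular, $V\le CL$ except with $b_M$-probability $\eta$.*

*Proof.* Completing the square shows that $V$ is the sum of $\frac12q^\top M_*q$ and an independent $\frac12\chi_d^2$ variable. Take polar coordinates on $S$ about a null vector of $M_*$. Along each meridian, the first term equals $\lambda\sin^2\phi$ for some $\lambda\ge0$. The integral
$$\int_0^\pi e^{-\lambda\sin^2\phi}\sin^{d-2}\phi\,d\phi$$
lies between two constant multiples of $(1+\lambda)^{-(d-1)/2}$. Halving $\lambda$ therefore multiplies it by at most $C$. Integrating over meridians proves the first claim, and Markov's inequality gives the second. ∎

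For $M\succeq0$ and a matrix $G$, define the Riccati map
$$\operatorname{Ric}(M,G)=M-MG(I+G^\top MG)^{-1}G^\top M .$$
Its quadratic form is
$$V^+(X)=\min_\delta\big\{V(X+G\delta)+\tfrac12|\delta|^2\big\}.\tag{2}$$
Integrating $\exp(-V(X+G\delta)-|\delta|^2/2)$ over $\delta$ gives a constant times $e^{-V^+(X)}$. By (2), the Riccati map preserves null vectors and positivity of the $y$-block, so it preserves normalization.

## III. A Riccati Filter on SE(2) and SE(3)

### A. System

Consider
$$g_k=g_{k-1}U_{k-1}\,\mathrm{Exp}(\varepsilon_k^\wedge),\qquad \varepsilon_k=(\omega_k,w_k)\sim\mathcal N\big(0,\operatorname{diag}(\sigma^2I,s^2I)\big),\tag{3}$$
with $\sigma,s>0$. Step $k$ provides a *position fix*
$$z_k=p_k+e_k,\qquad e_k\sim\mathcal N(0,r_k^2I),\tag{4}$$
where $r_k=\infty$ means that no fix is taken. The standardized noises are independent.

The step may also provide an *auxiliary reading*. Its likelihood must be proportional to $\exp(-\frac12X^\top N_kX)$, where $N_k$ depends on the reading and $(N_k)_{yy}\succeq0$. Matrix Fisher attitude measurements are of this form. So are the following sensors with isotropic Gaussian noise, whose log-likelihoods are negative multiples of the listed forms, up to a term depending only on the reading.

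| Sensor | Noise-free reading $z$ | Quadratic form |
|---|---|---|
| Reference direction $a$ | $R^\top a$ | $\lvert qz-aq\rvert^2$ |
| Antenna at body point $a$ | $p+Ra$ | $\lvert zq-y-qa\rvert^2$ |
| Known landmark $\ell$ | $R^\top(\ell-p)$ | $\lvert qz-\ell q+y\rvert^2$ |

On $\mathrm{SE}(3)$, the controller simulates an independent scalar random walk with $\mathcal N(0,s^2)$ increments and treats it as the real part of $p$. Whenever a sensor involves $p$, the controller appends a simulated real part, with the same noise level, to the reading. The filter and the policy see these simulated readings but not the walk itself. The walk has no effect on the plant. Its purpose is to let $y$ range over a whole vector space.

The *record* $\mathcal F_k$ consists of all readings through step $k$ and an independent random seed. A *policy* chooses $U_k$, $r_{k+1}$, and the next auxiliary sensor as arbitrary measurable functions of $\mathcal F_k$.

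We assume that $X_0$ has density $b_{M_0}$ with $M_0$ normalized. For example, the attitude may be uniform or matrix Fisher, with an independent isotropic Gaussian position. The resulting closed-loop law is denoted by $\mathbb P$.

### B. Filter

The fix (4) does not involve the attitude, so it can be processed before the rotation noise. Starting from $M=M_{k-1}$, perform the following five operations.

1. **Move.** Set $M\leftarrow A_U^{-\top}MA_U^{-1}$, where $U=U_{k-1}$.
2. **Translation noise.** Set $M\leftarrow\operatorname{Ric}(M,G)$, where $G\delta=s(0,\delta)$.
3. **Position fix.** Add the quadratic form $|y-z_kq|^2/r_k^2$ to $X^\top MX$ and normalize. Call the result $M_k^\circ$.
4. **Rotation noise.** Set $M_k^+=\operatorname{Ric}(M_k^\circ,G)$, where $G\delta=\frac\sigma2(\delta,o_k\delta)$.
5. **Auxiliary reading.** Add $N_k$ and normalize. Call the result $M_k$.

The *origin* $o_k$ in operation 4 is $z_k$ if a fix is taken. Otherwise it is the position $yq^{-1}$ of a measurably chosen null vector of $M_k^\circ$. We write $b_k^\circ,b_k^+,b_k$ for the corresponding densities and $V_k^\circ,V_k^+,V_k$ for their quadratic forms.

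If the translation increment were exactly $\mathcal N(0,s^2I)$, operations 1, 2, 3, and 5 would be exact Bayesian operations. The main approximation is operation 4.

**Definition III.1 (Filter model).** The law $\widehat{\mathbb P}$ describes the same closed loop with two changes. The translation increment is $\mathcal N(0,s^2I)$, and at operation 4 the state is discarded and redrawn from $b_k^+$.

By induction, under $\widehat{\mathbb P}$ the filter's density is the exact conditional density of the state after each operation. Thus $\widehat{\mathbb P}$ is what the filter predicts, and $(M_k)$ is a controlled Markov chain under this law.

Put $s_k^{-2}=s^{-2}+r_k^{-2}$. Operations 2 and 3 give
$$(M_k^\circ)_{yy}\preceq s_k^{-2}I.\tag{5}$$

**Definition III.2 (Localization number).** $\kappa_k$ is the smallest number $\kappa\ge1$ such that
$$|y-o_kq|^2\le \kappa\, s_k^2\big(2V_k^\circ(q,y)+L|q|^2\big)\qquad\forall (q,y)\in\mathbb A\times\mathbb B.\tag{6}$$

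This number is finite and can be computed online as a generalized eigenvalue. It compares the filter's position uncertainty with $s_k$. For a given $\Theta>0$, define the observable event
$$\mathcal G_k=\Big\{\sigma^2L^3\sum_{j=1}^k\kappa_j\le\Theta\Big\}.$$

## IV. Accuracy in Closed Loop

We pass from $\mathbb P$ to $\widehat{\mathbb P}$ through an intermediate law $\widetilde{\mathbb P}$. Under $\widetilde{\mathbb P}$, the translation increment is $\mathcal N(0,s^2I)$, and at operation 4 the state moves according to
$$K_k:\quad q\mapsto qe^{\omega_k/2},\qquad\text{with } y-o_kq\text{ held fixed}.\tag{7}$$
The physical rotation noise holds $p$ fixed instead.

Operation 4 perturbs $q$ in all $d$ directions, including the one that leaves the sphere. The first lemma shows that this direction costs only $O(\sigma^2)$, however concentrated or diffuse the attitude is.

**Lemma IV.1.** *Fix a record for which $\sigma^2\kappa_kL^3\le c$, and put $\epsilon_k=C\sigma^2\kappa_kL^2$. Then, for every test function $\varphi$ of the state,*
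$$e^{-\epsilon_k}(K_kb_k^\circ)(\varphi)\le b_k^+(\varphi)+3\eta,\qquad e^{-\epsilon_k}b_k^+(\varphi)\le(K_kb_k^\circ)(\varphi)+3\eta .$$

*Proof.* Replace $y$ by $y-o_kq$, which preserves the reference measure and the $y$-block. Write $V=V_k^\circ$ and $M=M_k^\circ$ in these coordinates, and put $\kappa=\kappa_k$ and $\gamma=\sigma/2$. By (5) and (6),
$$V(0,y)\le\kappa\big(V(x,y)+\tfrac12L|x|^2\big)\qquad\forall (x,y)\in\mathbb A\times\mathbb B.\tag{8}$$
Since $V$ is a nonnegative quadratic form, we also have
$$V(x,0)\le2V(x,y)+2V(0,y).\tag{9}$$

*Step 1: two extended laws.* Let $q\in S$ and $\tau\in\mathbb R$, let $\zeta\in\mathbb A$ be imaginary, and put $\theta=qe^\zeta$. Define the probability law $\mathsf A$ on $(q,y,\zeta,\tau)$ with density proportional to $e^{-\mathcal E_A}$, where
$$\mathcal E_A=V(\theta,y)+\frac{|\zeta|^2}{2\gamma^2}+\frac{\tau^2}{2}.$$
Under $\mathsf A$, the variables $(\theta,y)$, $\zeta$, and $\tau$ are independent, and $(\theta,y)$ has density $b_k^\circ$. Hence $(q,y)$ has law $K_kb_k^\circ$.

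Define the probability law $\mathsf B$ on $(q,y,x)\in S\times\mathbb B\times\mathbb A$ with density proportional to $e^{-\mathcal E_B}$, where
$$\mathcal E_B=V(x,y)+\frac{|x-q|^2}{2\gamma^2}.$$
By (2), its $(q,y)$-marginal is $b_k^+$, and $\mathcal E_B$ is the sum of $V_k^+(q,y)$ and an independent $\frac12\chi_d^2$ variable.

We compare the two laws using the polar coordinates $x=(1+\gamma\tau)qe^\zeta$, with $|\zeta|<\pi$ and $\gamma\tau>-1$. Their Jacobian is proportional to
$$(1+\gamma\tau)^{d-1}\big(\sin|\zeta|/|\zeta|\big)^{d-2}.\tag{10}$$

*Step 2: a common typical set.* Let $\Omega=\{\mathcal E_A\le C_1L\}$. For a large absolute constant $C_1$, Lemma II.2 gives $\mathsf A(\Omega^c)\le\eta$.

The same lemma gives $\mathcal E_B\le CL$ except with $\mathsf B$-probability $\eta$. On that event, $|x-q|\le C\gamma\sqrt L\le\frac12$, and so $|\tau|\le C\sqrt L$ and $|\zeta|\le C\gamma\sqrt L$. By (8) and (9), $V(x,0)\le C\kappa L$. Since $\theta-x=-\gamma\tau x/(1+\gamma\tau)$,
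$$V(\theta,y)\le2V(x,y)+2V(\theta-x,0)\le CL+C\gamma^2\kappa L^2\le CL .$$
Thus $\mathsf B(\Omega^c)\le\eta$ after enlarging $C_1$. We take $c$ small enough that $|\zeta|$ and $\gamma|\tau|$ are at most $\frac12$ on $\Omega$.

*Step 3: the density ratio.* On $\Omega$, (8) and (9) give $V(\theta,0)\le C\kappa L$. Let $D=(\theta,y)^\top M(\theta,0)$. By the Cauchy–Schwarz inequality,
$$|D|\le2\sqrt{V(\theta,y)V(\theta,0)}\le C\sqrt\kappa L .$$
We have the exact identities
$$V(x,y)=V(\theta,y)+\gamma\tau D+\gamma^2\tau^2V(\theta,0),$$
$$|x-q|^2=\gamma^2\tau^2+2(1+\gamma\tau)(1-\cos|\zeta|).$$
Expanding the cosine and the logarithm of (10), we obtain on $\Omega$
$$\frac{d\mathsf B}{d\mathsf A}=\alpha\exp\big(-\gamma\tau\,\Xi+O(\gamma^2\kappa L^2)\big),\qquad \Xi=D+\frac{|\zeta|^2}{2\gamma^2}-(d-1).$$
Here $\alpha$ is a normalizing constant. The function $\Xi$ does not depend on $\tau$ and satisfies $|\Xi|\le C\sqrt\kappa L$.

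*Step 4: the first-order term cancels.* For fixed $(q,y,\zeta)$, the section of $\Omega$ is a symmetric interval in $\tau$. The standard Gaussian average of $e^{-\gamma\tau\Xi}$, conditioned on this interval, equals that of $\cosh(\gamma\tau\Xi)$. Since $\cosh$ increases with the absolute value of its argument, this average lies in $[1,e^{\gamma^2\Xi^2/2}]$. Consequently, for every test function $\varphi(q,y)$,
$$\mathsf B(\varphi1_\Omega)=\alpha\,e^{O(\gamma^2\kappa L^2)}\,\mathsf A(\varphi1_\Omega).$$
Taking $\varphi=1$ shows that both $\alpha$ and $1/\alpha$ are at most $e^{C\gamma^2\kappa L^2}/(1-\eta)$. Finally, use $1/(1-\eta)\le1+2\eta$ and add the mass of $\Omega^c$. ∎

In the next two lemmas, $k\le T$ and $\Theta\le c$. The function $\varphi$ is a test function of $(\mathcal F_k,X_k)$ that vanishes outside $\mathcal G_k$.

**Lemma IV.2.** *We have $\widetilde{\mathbb E}\varphi\le e^{C\Theta}(\widehat{\mathbb E}\varphi+3T\eta)$, and the same inequality holds with the two laws exchanged.*

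*Proof.* Let $\mathbb P_j$ redraw the state, as in Definition III.1, at steps $1,\dots,j$, and use (7) afterwards. For our purposes, $\mathbb P_0=\widetilde{\mathbb P}$ and $\mathbb P_k=\widehat{\mathbb P}$.

The laws $\mathbb P_{j-1}$ and $\mathbb P_j$ agree until operation 4 of step $j$. Just before it, the conditional density of the state is $b_j^\circ$. Just after it, the conditional laws are $K_jb_j^\circ$ and $b_j^+$, respectively. All later transitions agree, including those made by the policy.

Let $\psi$ be a test function of $(\mathcal F_k,X_k)$ that vanishes outside $\mathcal G_k$. Apply Lemma IV.1 to the conditional expectation of $\psi$ given the record and the state just after this operation. Records violating the hypothesis of that lemma contribute zero. We obtain
$$\mathbb E_{j-1}[e^{-\epsilon_j}\psi]\le\mathbb E_j\psi+3\eta,\qquad \mathbb E_j[e^{-\epsilon_j}\psi]\le\mathbb E_{j-1}\psi+3\eta .$$
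Chain the first inequality with $\psi=\varphi\exp(-\sum_{j<i\le k}\epsilon_i)$, and the second with $\psi=\varphi\exp(-\sum_{i<j}\epsilon_i)$. Both claims follow because $\sum_{i\le k}\epsilon_i\le C\Theta$ on $\mathcal G_k$. ∎

It remains to account for the position error in (7). This error is of first order in $\sigma$. However, it can be absorbed into the translation noise, where it accumulates as a martingale.

**Lemma IV.3.** *We have $\mathbb E\varphi\le e^{C\sqrt\Theta}\,\widetilde{\mathbb E}\varphi+CT^2\eta$, and the same inequality holds with the two laws exchanged.*

*Proof.* We may assume $k\sigma^2L^3\le\Theta$, since otherwise $\varphi=0$. Let $(q^-,p^-)$ be the state after the move at step $j$, and let $\xi_j$ be the translation increment that follows.

*Step 1: isotropic increments.* Let $\mathbb P^{\rm iso}$ be the true closed loop with $\xi_j\sim\mathcal N(0,s^2I)$, independent of $\omega_j$. Under $\mathbb P$, given $\omega_j$ and the past, $\xi_j$ is centered Gaussian with covariance $s^2\Sigma_j$. By Section II-B, $\Sigma_j\preceq I$ and $\|I-\Sigma_j\|\le C|\omega_j|^2$.

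Under either law, the bounds $|\omega_j|^2\le C\sigma^2L$ and $|\xi_j|^2\le Cs^2L$ hold for all $j\le k$, except with probability $2T\eta$. On this event, the log-likelihood ratio is $O(\sigma^2L^2)$ per step, and hence $O(\Theta)$ in total. It therefore suffices to compare $\mathbb P^{\rm iso}$ with $\widetilde{\mathbb P}$.

*Step 2: the remaining difference is a Gaussian shift.* Condition on the past states and record, on $z_j$, and on $\omega_j$. Under both laws, the position $p^\circ=p^-+\xi_j$ then has distribution $\mathcal N(\mu_j,s_j^2I)$, where
$$\mu_j=s_j^2\big(p^-/s^2+z_j/r_j^2\big),$$
with $\mu_j=p^-$ if there is no fix.

Under $\mathbb P^{\rm iso}$, the new position is $p_j=p^\circ$. Under $\widetilde{\mathbb P}$, (7) gives
$$p_j=o_j+(p^\circ-o_j)\varpi,\qquad \varpi=q^-e^{-\omega_j/2}\,\overline{q^-}\in S .$$
Right multiplication by $\varpi$ is an isometry. Therefore $p_j\sim\mathcal N(\mu_j+m_j,s_j^2I)$ under $\widetilde{\mathbb P}$, where
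$$m_j=(\mu_j-o_j)(\varpi-1),\qquad |m_j|\le\tfrac12|\mu_j-o_j|\,|\omega_j|.\tag{11}$$
The new attitude is the same under both laws.

*Step 3: stopping.* Call step $j$ *regular* if $\mathcal G_j$ holds and
$$|\omega_j|^2\le C\sigma^2L,\qquad|\mu_j-o_j|^2\le Cs_j^2\kappa_jL.\tag{12}$$
Regularity is determined before $p_j$ is drawn. Let $\mathbb P'$ draw $p_j$ as $\mathbb P^{\rm iso}$ does before the first irregular step, and as $\widetilde{\mathbb P}$ does from that step onward. By (11), the shifts between $\mathbb P'$ and $\widetilde{\mathbb P}$ satisfy
$$\sum_j|m_j|^2/s_j^2\le C\Theta/L .$$
Lemma II.1 then compares these two laws, in either direction, with factor $e^{C\sqrt\Theta}$ and additive error $\eta$.

Let $F$ be the event that the first irregular step $j$ is at most $k$ and that $\mathcal G_j$ holds. We first bound $\widetilde{\mathbb P}(F)$. By Lemma II.2,
$$\widehat{\mathbb P}\{V_j^\circ(q^-,p^\circ q^-)>CL\}\le\eta .$$
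The conditional probability of this event given $(\mathcal F_{j-1},X_{j-1})$ is the same under $\widehat{\mathbb P}$ and $\widetilde{\mathbb P}$. By Lemma IV.2, its intersection with $\mathcal G_{j-1}$ thus has $\widetilde{\mathbb P}$-probability at most $CT\eta$. Outside this event, (6) gives $|p^\circ-o_j|^2\le Cs_j^2\kappa_jL$. Gaussian tail bounds for $p^\circ-\mu_j$ and $\omega_j$ now yield (12), except with probability $2\eta$.

Summing over $j$ gives $\widetilde{\mathbb P}(F)\le CT^2\eta$. By the comparison above, $\mathbb P'(F)\le CT^2\eta$ as well.

Finally, $\mathbb P'$ and $\mathbb P^{\rm iso}$ agree until the first irregular step, and there is no such step on $\mathcal G_k\setminus F$. Hence $|\mathbb E^{\rm iso}\varphi-\mathbb E'\varphi|\le\mathbb P'(F)$. Combining the comparisons proves the lemma. ∎

**Theorem IV.1.** *There are absolute constants $c,C>0$ with the following property. Consider the system of Section III-A under any policy, and let $L\ge1$, $0<\Theta\le c$, and $k\le T$. Then every test function $\varphi$ of $(\mathcal F_k,X_k)$ that vanishes outside $\mathcal G_k$ satisfies*
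$$\big|\mathbb E\varphi-\widehat{\mathbb E}\varphi\big|\le C\sqrt\Theta\;\widehat{\mathbb E}\varphi+CT^2e^{-L}.\tag{13}$$

*Proof.* By Lemmas IV.2 and IV.3, each expectation is at most $e^{C\sqrt\Theta}$ times the other, plus $CT^2\eta$. Since $\Theta\le c$, this gives (13). ∎

Theorem IV.1 allows intermittent fixes, landmark-only localization, and dead reckoning, for as long as $\mathcal G_k$ holds. With a fix at every step, this condition can be checked in advance.

**Corollary IV.1.** *Suppose $r_k=r<\infty$ for all $k$, and put $\bar\kappa=1+r^2/s^2$. If $\Theta=\bar\kappa\sigma^2TL^3\le c$, then for every policy, every $k\le T$, and every test function $\varphi$ of $(\mathcal F_k,X_k)$,*
$$\big|\mathbb E\varphi-\widehat{\mathbb E}\varphi\big|\le C\sqrt\Theta\;\widehat{\mathbb E}\varphi+CT^3e^{-L}.\tag{14}$$

*Proof.* Let $\lambda_j$ be the eigenvalue subtracted in operation 3. The matrix entering that operation is positive semidefinite, so
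$$|y-z_jq|^2\le r^2\big(2V_j^\circ(q,y)+\lambda_j|q|^2\big).$$
Since $r^2/s_j^2=\bar\kappa$, it follows that $\kappa_j\le\bar\kappa\max(1,\lambda_j/L)$.

The number $\lambda_j$ is the minimum over $S\times\mathbb B$ of $X^\top MX$ before normalization. Evaluating this form at attitude $q^-$ and position $p^-+\xi_j$, and using (2), gives
$$\lambda_j\le2V_{j-1}(X_{j-1})+|\xi_j|^2/s^2+|e_j|^2/r^2 .$$
Thus $\kappa_j\le C_2\bar\kappa$, for an absolute constant $C_2$, unless one of these three terms exceeds $CL$.

Define $\mathcal G_j$ with $C_2\Theta$ in place of $\Theta$, and consider the first $j$ with $\kappa_j>C_2\bar\kappa$. Then $\mathcal G_{j-1}$ holds. By Lemma II.2 and Theorem IV.1, the event $\mathcal G_{j-1}\cap\{V_{j-1}(X_{j-1})>CL\}$ has probability at most $CT^2\eta$ under either law. The other two terms have Gaussian tail bounds. Hence $\mathcal G_T$ fails with probability at most $CT^3\eta$ under either law. Now apply Theorem IV.1 to $\varphi1_{\mathcal G_k}$. ∎

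The bound (14) does not involve the inputs, the initial uncertainty, or the auxiliary sensors. It applies when the robot stops, when the rotation about its direction of travel is never observed, and in the example of Section I-A. The time scale $\sigma^{-2}$ is the time that rotation noise alone needs to erase the attitude.

The exact posterior $\pi_k$ is also close to $b_k$. Comparing both $\mathbb P$ and $\widehat{\mathbb P}$ with the law that draws the record from $\mathbb P$ and the state from $b_k$, we obtain from (14)
$$\mathbb E\|\pi_k-b_k\|_{\rm TV}\le C\big(\sqrt\Theta+T^3e^{-L}\big).$$

## V. Safety-Critical Control

### A. Control Synthesis

Let the safe set be $\{g:h(g)\ge0\}$ for a measurable function $h$. Define the one-step risk and its estimate by
$$f(g,U)=\Pr\{h(gU\,\mathrm{Exp}(\varepsilon^\wedge))<0\},\qquad \widehat f_k(U)=\int f(g,U)\,b_k .$$
Given an input parametrization $U(v)$, a nominal input $\bar v_k$, and an $\mathcal F_k$-measurable risk allowance $\rho_k\ge0$, we use the following safety filter.

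---

**Control Synthesis:**
$$\operatorname*{arg\,min}_{v\in\mathcal U}\ \|v-\bar v_k\|^2\qquad\text{s.t.}\qquad\widehat f_k(U(v))\le\rho_k .\tag{15}$$

---

For an affine barrier, the constraint has a closed-form sufficient condition. Let $h(g)=\langle\nu,p\rangle-\beta$, where $\nu$ is a unit vector, and let $U=(R(u),a)$. Then
$$h(gU)=\langle\nu q,\,y+qa\rangle-\beta|q|^2=:\tfrac12X^\top H_UX,$$
and $(H_U)_{yy}=0$. Since the translation increment has conditional covariance at most $s^2I$, the Chernoff bound gives
$$\widehat f_k(U)\le\inf_{t>0}\ e^{t^2s^2/2}\,\frac{Z(M_k+tH_U)}{Z(M_k)}.$$
The quotient is a ratio of two Bingham normalizing constants. No Taylor expansion of $h$ is involved.

**Theorem V.1.** *Assume the setting of Theorem IV.1, and suppose that $\sum_{k<T}\rho_k\le\delta$ for every record. Let $k^*$ be the first index at which $\mathcal G_k$ fails or the applied input violates the constraint in (15). Then*
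$$\mathbb P\{h(g_{k+1})<0\text{ for some }k<\min(T,k^*)\}\le(1+C\sqrt\Theta)\,\delta+CT^3e^{-L}.$$
*Under the hypotheses of Corollary IV.1, the condition on $\mathcal G_k$ can be dropped if $T^3$ is replaced by $T^4$.*

*Proof.* Put $\varphi_k=f(g_k,U_k)1\{k<k^*\}$. The probability is at most $\sum_{k<T}\mathbb E\varphi_k$. Under $\widehat{\mathbb P}$, the conditional density of the state is $b_k$, so $\widehat{\mathbb E}\varphi_k\le\widehat{\mathbb E}\rho_k$. Apply (13) or (14) and sum over $k$. ∎

As in [1], feasibility is a separate requirement. If (15) is always feasible, then in the setting of Corollary IV.1 the theorem bounds the probability of a violation during steps $1,\dots,T$. In general, the controller observes $k^*$, so it knows when the certificate ends.

### B. Separation Principle

Because (14) is two-sided, the filter also loses little performance. For test functions $\phi_k(g,U)$ and a policy $\Pi$, define
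$$\mathcal J(\Pi)=\mathbb E\sum_{k<T}\phi_k(g_k,U_k),\qquad\widehat{\mathcal J}(\Pi)=\widehat{\mathbb E}\sum_{k<T}\int\phi_k(g,U_k)\,b_k .$$
For example, when $\phi_k=f$, the cost $\mathcal J$ is the expected number of violations. Minimizing $\widehat{\mathcal J}$ is a fully observed Markov decision problem with state $M_k$. This problem retains the effect of the input on future information.

**Theorem V.2.** *Assume the hypotheses of Corollary IV.1, and fix any class of policies. If $\Pi^*$ minimizes $\widehat{\mathcal J}$ over this class to within $e^{-L}$, then*
$$\mathcal J(\Pi^*)\le(1+C\sqrt\Theta)\inf_\Pi\mathcal J(\Pi)+CT^4e^{-L}.$$

*Proof.* Summing (14) gives
$$|\mathcal J(\Pi)-\widehat{\mathcal J}(\Pi)|\le C\sqrt\Theta\,\widehat{\mathcal J}(\Pi)+CT^4e^{-L}$$
for every policy. Take $c$ small enough that $C\sqrt\Theta\le\frac12$. Apply the upper bound to $\Pi^*$ and the lower bound to an arbitrary competitor. ∎

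The competitors may store the entire record and run the exact Bayes filter.

### C. Arbitrary Horizons

Suppose again that $r_k=r<\infty$. Let $N=\lfloor c/(\bar\kappa\sigma^2L^3)\rfloor$, where $c$ is small enough that Corollary IV.1 applies to the horizon $2N$, and assume $N\ge1$.

At each step $j=N,2N,\dots$, start a new copy of the filter from the density $b^{z_j}$ with uniform attitude and independent position $\mathcal N(z_j,r^2L\,I)$. This copy processes the auxiliary reading of step $j$ and all later readings. Use it in (15) for $j+N\le k<j+2N$, and use the original filter for $k<2N$. At most two copies need to run at once.

**Theorem V.3.** *In this setting, let $\rho_k=\rho$, and let $k^*$ be the first index at which the applied input violates the constraint in (15). Then, for every $T$ and every policy,*
$$\mathbb P\{h(g_{k+1})<0\text{ for some }k<\min(T,k^*)\}\le C\,\Lambda\,T\big(\rho+N^3e^{-L}\big),$$
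*where $\Lambda=\sigma^{-(d-1)}(\bar\kappa L)^{d/2}$.*

*Proof.* Define $\varphi_k$ as in the proof of Theorem V.1. It suffices to show that $\mathbb E\varphi_k\le C\Lambda(\rho+N^3\eta)$. For $k<2N$, this follows from (14).

Otherwise, let $j$ be the starting step of the copy used at time $k$, and condition on $(\mathcal F_{j-1},X_{j-1})$. Except with probability $2\eta$, we have $|\omega_j|^2\le C\sigma^2L$ and $|e_j|^2\le Cr^2L$. Write $n_a$ for the density of $\mathcal N(0,a^2I)$ on $\mathbb B$. The part of the law of $(q_j,p_j,z_j)$ carried by this event has density at most
$$C\sigma^{-(d-1)}\,n_s(p-p^-)\,n_r(z-p)\,1\{|p-z|^2\le Cr^2L\}.$$
Completing the square gives
$$n_s(p-p^-)\,n_r(z-p)\le C(\bar\kappa/r^2)^{d/2}\,n_{\sqrt{s^2+r^2}}(z-p^-).$$
Moreover, $b^z\ge c(r^2L)^{-d/2}$ on the indicated set. The density is therefore at most
$$C\Lambda\;n_{\sqrt{s^2+r^2}}(z-p^-)\;b^z(q,p).\tag{16}$$

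Now fix the past record and $z_j=z$, and consider the system started at step $j$ from $b^z$. With this past held fixed, the original policy is again a policy. After the auxiliary reading, the conditional density of the state belongs to the filter's family. Corollary IV.1 thus bounds the expectation of $\varphi_k$ in this system by $C(\rho+N^3\eta)$. Integrating against (16) and adding $2\eta$ completes the proof. ∎

The factor $\Lambda$ is polynomial in the parameters. Since $V_k$ has exponential tails by Lemma II.2, it can be offset by raising the level of a confidence set $\{V_k\le v\}$ by $O(\log\Lambda)$. Unlike Theorem V.2, this result makes no optimality claim.

## VI. Conclusion

For isotropic noise on $\mathrm{SE}(2)$ and $\mathrm{SE}(3)$, a single Riccati recursion predicts closed-loop probabilities with small relative error, down to an explicit additive floor and over the horizons stated above. Its accuracy depends on knowing the position, and requires no knowledge of the attitude. This gives a safety certificate for the true pose and an approximate separation principle without an observability assumption. Anisotropic noise, sensor biases, and a two-sided bound that is uniform in time remain open.
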